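# A Short Proof of the Generalization Bound for Bayesian Parameter Transfer Under a Fourth-Moment Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Bayesian parameter transfer (BPT) shrinks the regression coefficients of a target patient toward those of source patients. For BPT with a quadratic penalty and predictors of norm at most one, Yoon and Li bounded the prediction error by the leave-one-out (LOO) error plus a term proportional to the error of the source model. Their derivation needs an almost-sure bound on the loss that their statement omits. We show that, without some additional hypothesis, the statement is false. We then prove their inequality, with its original constants, for independent and identically distributed data under a fourth-moment condition on the source residual. This condition is strictly weaker than the omitted loss bound. The proof uses no stability theory, only the normal equations and the variances of three sample means. We also give a short derivation of their negative transfer threshold for normalized orthogonal training designs, and correct the case in which its denominator is not positive.

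***Note to Practitioners*—** LOO error is often used to judge a model personalized from a few measurements. The guarantee studied here applies when the errors of the borrowed model are not too heavy-tailed. If those errors come mostly from rare events, a small training set can miss them, and the LOO error can be far too optimistic.

## I. INTRODUCTION

A model that converts home measurements into a clinical score has to be fitted to each patient, usually from little data. Borrowing coefficients from other patients can help, but it can also make predictions worse, which is known as negative transfer. Yoon and Li [1] studied this tradeoff for the telemonitoring of Parkinson's disease. Their main theorem is a generalization bound for BPT. A second theorem gives the penalty level at which negative transfer begins.

The derivation of the bound in [1] has several layers. It bounds the coefficients in expectation, quotes a perturbation lemma, computes a hypothesis stability constant, and applies an inequality of Bousquet and Elisseeff [2]. This paper replaces that chain with a direct argument. Its contributions are as follows.

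### A. Generalization Bound

The bound is one-sided, and for BPT the LOO error is at least the training error minus an explicit small term. It is therefore enough to compare the prediction error with the training error. Their difference is a quadratic polynomial in the fitted vector, and its coefficients are centered sample means. For predictors in the unit ball, this proves the inequality of [1] under a fourth-moment condition, for every sample size, penalty, and confidence level.

### B. Role of the Hypothesis

We do not prove the theorem with only the hypothesis printed in [1], because that version is false, even for a linear model with Gaussian noise. We give a counterexample. We also show that the loss bound on which [1] relies implies our moment condition. Every case in which that loss bound holds is thus covered, with no change of constants.

### C. Negative Transfer

For a normalized orthogonal training design, the threshold of [1] follows from one bias-variance identity. The test design need not be orthogonal.

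Section II discusses earlier work, and Section III fixes the model. Section IV states the results, and Section V concludes. The proofs are in the Appendix.

## II. RELATED WORK

### A. Bounds Through Stability

Bousquet and Elisseeff [2] bounded the mean square deviation of the LOO error for stable algorithms with bounded loss. Kuzborskij and Orabona [3] applied this approach to least squares regularized toward a source hypothesis, with bounded responses. Their bound involves the risk of the source model on the target, and it is the closest predecessor of the bound in [1]. Celisse and Guedj [4] and Abou-Moustafa and Szepesvári [5] treated ridge regression with unbounded responses, using $L^q$ stability and Efron–Stein inequalities. These methods also give two-sided or exponential bounds, which we do not claim.

### B. Bounds Through the Training Error

Controlling the LOO error by comparison with the training error goes back at least to the sanity-check bounds of Kearns and Ron [6]. Expanding the squared loss into sample moments is a textbook way to obtain uniform convergence over a ball [7, Ch. 4]. We borrow both ideas. Kuzborskij and Orabona [8] used Rademacher complexity to bound the risk of transfer learning by the training error for bounded smooth losses. Their bound already contains a term of the order obtained below, namely the source risk divided by $\lambda\sqrt n$.

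What this paper adds is an elementary combination of the two ideas that allows unbounded losses and recovers the constants of [1], together with the counterexample. The calculation for negative transfer is the classical one for ridge regression [9] with shrinkage toward a prior vector [10], and we claim no novelty for the method.

## III. THE BAYESIAN PARAMETER TRANSFER MODEL

Let $\mu\in\mathbb R^Q$ be a fixed vector of source coefficients, and let $S=\{(x_i,y_i)\}_{i=1}^n$ be the data of the target patient. Both theorems of [1] concern the estimator

$$\hat w=\arg\min_w\ \frac1n\sum_{i=1}^n (y_i-x_i^Tw)^2+\lambda\|w-\mu\|^2. \tag{1}$$

Let $\hat w^{(i)}$ minimize the same objective with sample $i$ omitted and with $1/n$ replaced by $1/m$. The choices $m=n-1$ and $m=n$ are both in use, and we allow either, with $m\ge1$.

For the generalization bound, the samples are independent copies of a pair $(x,y)$. As in [2], the prediction error is the expected loss on a fresh pair, given $S$. The mean square prediction error (MSPE) and its LOO estimate are

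$$\mathrm{MSPE}=E\big[(y-x^T\hat w)^2\mid S\big],\qquad \mathrm{LOO}=\frac1n\sum_{i=1}^n\big(y_i-x_i^T\hat w^{(i)}\big)^2. \tag{2}$$

Write $r=y-x^T\mu$ for the residual of the source model and $R=E[r^2]$ for its error, denoted $\mathrm{MSPE}(\mu_K)$ in [1]. Norms are Euclidean for vectors and spectral for matrices.

## IV. DEVELOPMENT OF THE RESULTS

### A. Generalization Bound for BPT

Theorem 1 of [1] asserts that if the predictors have norm at most one, then with probability at least $1-\delta$

$$\mathrm{MSPE}\le \mathrm{LOO}+\frac{R}{n\lambda}\left(\frac1\lambda+1\right)\sqrt{\frac{12+24n\lambda+2n\lambda^2}{\delta}}. \tag{3}$$

To apply the inequality of [2], the argument in [1] needs

$$\big(y_i-x_i^T\hat w^{(i)}\big)^2\le M:=2R(1+1/\lambda)\quad\text{almost surely}. \tag{4}$$

This is [1, eq. (26)]. It is obtained there by replacing random quantities with their expectations, so it is in effect an extra assumption. The following theorem needs less.

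***Theorem 1 (Generalization Bound):*** Let the samples be independent and identically distributed, with $\|x\|\le1$ almost surely and $E[r^4]<\infty$. Let $s^2=\mathrm{Var}(r^2)$, $\lambda>0$, and $0<\delta<1$. Then, with probability at least $1-\delta$,

$$\mathrm{MSPE}\le \mathrm{LOO}+\frac{\max\{1,1/\lambda\}\,s+3R/\lambda}{\sqrt{n\delta}}. \tag{5}$$

If moreover

$$E[r^4]\le(3+9/\lambda)R^2, \tag{6}$$

then (5) implies (3).

The proof is in Appendix A. For fixed $s/R$ and small $\lambda$, the last term of (5) grows like $\lambda^{-1}$, whereas that of (3) grows at least like $\lambda^{-3/2}$. The next result shows that (6) loses nothing relative to (4), and that it cannot simply be dropped.

***Proposition 1:*** Let the samples be independent and identically distributed, with $\|x\|\le1$ almost surely and $R<\infty$.

1. Condition (4) implies (6). The converse is false.
2. For every $\lambda>0$, every $\delta\in(0,1)$, and every sufficiently large $n$, there are linear models with Gaussian noise for which (3) fails with probability arbitrarily close to one.

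The proof is in Appendix B. The proposition is not used in proving Theorem 1.

### B. Condition for Negative Transfer

Now let the designs be fixed, with $y_{tr}=X_{tr}w+\varepsilon_{tr}$ and $y_{te}=X_{te}w+\varepsilon_{te}$. The noise entries are independent, centered, and of variance $\sigma^2>0$. For a test set of size $n_{te}$, put

$$\mathrm{MSPE}_{te}(\lambda)=E\|y_{te}-X_{te}\hat w\|^2/n_{te}.$$

Negative transfer means that $\mathrm{MSPE}_{te}(\lambda)>\mathrm{MSPE}_{te}(0)$. Let $\alpha=\mu-w$, and let $\gamma_i$ be the ratio of the squared norms of the $i$th columns of $X_{te}$ and $X_{tr}$.

***Theorem 2:*** Assume $X_{tr}^TX_{tr}=nI$, as in the proof in [1]. Put $A=\|X_{te}\alpha\|^2$ and $V=\sigma^2\sum_i\gamma_i$. For $\lambda>0$, negative transfer occurs if and only if

$$A>V\quad\text{and}\quad\lambda>\eta:=\frac{2V}{A-V}. \tag{7}$$

The proof is in Appendix C. If the test columns are orthogonal, then $A=n\sum_i\alpha_i^2\gamma_i$, and $\eta$ is exactly the threshold in [1, eq. (9)]. The requirement $A>V$ is missing from [1] and is necessary. For example, $\alpha=0$ and $V>0$ give $\eta=-2$, although transfer then helps for every $\lambda>0$.

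## V. CONCLUSION

For predictors in the unit ball, the generalization bound of [1] is false without a further hypothesis. It is true, with its original constants, under the moment condition (6), which is weaker than the loss bound needed by the original argument. The proof requires only the normal equations and second moments of sample means. We have not tried to optimize the coefficient of $1/\lambda$ in (6), and the sparse version of BPT is not treated.

## APPENDIX

### A. Proof of Theorem 1

Put $t=1/\lambda$, $v=\hat w-\mu$, $r_i=y_i-x_i^T\mu$, and $e_i=r_i-x_i^Tv$. Let $\hat R=\frac1n\sum_i r_i^2$, and let $T=\frac1n\sum_i e_i^2$ be the training error. The normal equation of (1) is

$$\lambda v=\frac1n\sum_i x_ie_i. \tag{8}$$

It gives $T\ge\lambda^2\|v\|^2$ by the Cauchy–Schwarz inequality. It also gives $\hat R=\frac1n\sum_i(e_i+x_i^Tv)^2\ge T+2\lambda\|v\|^2$. Hence

$$\|v\|^2\le\rho^2\hat R,\qquad \rho:=(\lambda^2+2\lambda)^{-1/2}. \tag{9}$$

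*1) Compare LOO With the Training Error:* Fix $i$ and let $d=\hat w-\hat w^{(i)}$. The normal equation of $\hat w^{(i)}$ is $m\lambda(v-d)=\sum_{j\ne i}x_j(e_j+x_j^Td)$. Subtract it from $n$ times (8) and take the inner product with $d$. This gives

$$e_ix_i^Td=\sum_{j\ne i}(x_j^Td)^2+m\lambda\|d\|^2+(n-m)\lambda v^Td\ \ge\ m\lambda\|d\|^2-\lambda\|v\|\|d\|\ \ge\ -\frac{\lambda\|v\|^2}{4m}.$$

The $i$th LOO loss is $(e_i+x_i^Td)^2\ge e_i^2+2e_ix_i^Td$. Since $2m\ge n$, averaging over $i$ yields

$$\mathrm{LOO}\ge T-\lambda\|v\|^2/n. \tag{10}$$

*2) Expand the Square:* Define the centered sample means

$$b=E[xr]-\frac1n\sum_ix_ir_i,\qquad C=E[xx^T]-\frac1n\sum_ix_ix_i^T.$$

Then $\mathrm{MSPE}-T=R-\hat R-2b^Tv+v^TCv$. By (9) and (10),

$$\mathrm{MSPE}-\mathrm{LOO}\le R-\hat R+W(\hat R),\qquad W(u):=2\rho\sqrt u\,\|b\|+\rho^2u\left(\|C\|+\frac\lambda n\right).$$

We next replace $W(\hat R)$ by $W(R)$. Let $c=2\rho+(1+\lambda)\rho^2$. Because $(2+\lambda)\rho^2=t$, the inequalities $2\rho\le1+\rho^2$ and $\rho\le t$ give $c\le1+t$ and $c\le3t$, respectively.

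If $\hat R\le R$, then $W(\hat R)\le W(R)$. If $\hat R>R$, use $\|b\|\le\sqrt{\hat R}+\sqrt R$ and $\|C\|\le1$. The latter holds because $C$ is the difference of two positive semidefinite matrices of norm at most one. These bounds give $W(\hat R)\le W(R)+c(\hat R-R)$. Since $c-1\le t$, in both cases

$$\mathrm{MSPE}-\mathrm{LOO}\le Z:=\max\{1,t\}\,|R-\hat R|+W(R). \tag{11}$$

*3) Take Second Moments:* The variance of a mean of $n$ independent copies is $1/n$ times the variance of one copy. Applying this to each entry, with $\|\cdot\|_F$ the Frobenius norm,

$$E(R-\hat R)^2=\frac{s^2}n,\qquad E\|b\|^2\le\frac Rn,\qquad E\|C\|^2\le E\|C\|_F^2\le\frac1n.$$

The triangle inequality in $L^2$ now gives

$$\sqrt{E[Z^2]}\le\frac{\max\{1,t\}\,s+cR}{\sqrt n}.$$

Markov's inequality for $Z^2$, together with $c\le3t$, proves (5).

*4) Recover the Constants:* Under (6), $s\le\tau R$, where $\tau=\sqrt{2+9t}\le2(1+t)$. Since $3t\le(1+t)^2$,

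$$\big((1+t)\tau+3t\big)^2=(1+t)^2\tau^2+6t(1+t)\tau+9t^2\le(1+t)^2(\tau^2+12t+3t)=(1+t)^2(2+24t).$$

The last term of (5) is therefore at most $R(1+t)\sqrt{(2+24t)/(n\delta)}$. The last term of (3) equals $R(1+t)\sqrt{(2+24t+12t^2/n)/(n\delta)}$, which is no smaller. ∎

### B. Proof of Proposition 1

*1) The Loss Bound Implies the Moment Condition:* Let $t=1/\lambda$ and $v'=\hat w^{(1)}-\mu$. Comparing the LOO objective at $\hat w^{(1)}$ and at $\mu$ gives $\lambda\|v'\|^2\le\frac1m\sum_{j\ne1}r_j^2$, so $E\|v'\|^2\le tR$. The event $\{\|v'\|^2\le tR\}$ thus has positive probability.

On this event, (4) gives $|r_1|\le\sqrt M+\sqrt{tR}$. The event is independent of $r_1$, so this inequality holds almost surely. Hence

$$r^2\le\tfrac32M+3tR=(3+6t)R\quad\text{almost surely}.$$

Multiplying by $r^2$ and taking expectations proves (6).

A centered Gaussian residual of positive variance has $E[r^4]=3R^2$ and is unbounded. It satisfies (6) but, by the last display, not (4).

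*2) Counterexample:* Fix $\lambda$ and $\delta$. Take $n$ large enough that the last term of (3) is at most $R/2$. This choice does not depend on the distribution.

Let $Q=1$ and $\mu=0$. Let $x$ equal one with probability $p$ and zero otherwise. Put $y=x+\varepsilon$, where $\varepsilon\sim N(0,p^2)$ is independent of $x$. Then $R=p+p^2$.

With probability at least $1-np$, every $x_i$ is zero. In that case $\hat w$ and all the $\hat w^{(i)}$ vanish, so $\mathrm{MSPE}=R$ and $\mathrm{LOO}=\frac1n\sum_i\varepsilon_i^2$. By Markov's inequality,

$$P\Big(\frac1n\sum_i\varepsilon_i^2\ge \frac R2\Big)\le\frac{2p^2}R\le2p.$$

Thus $\mathrm{MSPE}-\mathrm{LOO}>R/2$, and (3) fails, with probability at least $1-(n+2)p$. Let $p\to0$. ∎

### C. Proof of Theorem 2

Since $X_{tr}^TX_{tr}=nI$, the normal equation gives, for $\lambda\ge0$,

$$\hat w-w=\frac{\lambda\alpha+\xi}{1+\lambda},\qquad \xi=\frac1nX_{tr}^T\varepsilon_{tr}.$$

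The vector $\xi$ is centered, has covariance $\sigma^2I/n$, and is independent of $\varepsilon_{te}$. Hence $E\|X_{te}\xi\|^2=V$ and

$$\mathrm{MSPE}_{te}(\lambda)=\sigma^2+\frac{\lambda^2A+V}{n_{te}(1+\lambda)^2}.$$

For $\lambda>0$, this exceeds its value at zero exactly when $\lambda^2A+V>(1+\lambda)^2V$, that is, when $\lambda(A-V)>2V$. Since $V\ge0$, this is equivalent to (7). ∎
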